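# Poisson Subsampled SGD Is Private Without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Amplification by subsampling improves the guarantee of a mechanism that is already private. For stochastic gradient descent (SGD) with no added noise, the subsampled Rényi bounds are infinite. We prove that the final iterate of this algorithm is nevertheless private.

The only randomness is Poisson subsampling and a Gaussian initialization. The losses are smooth but may be non-convex, and the adversary may know all other records. If the other records' gradients span the parameter space along the trajectory and the step size is small, then each record has a per-instance Gaussian differential privacy guarantee, up to an explicit error. Its parameter is

$$\mu^2\approx(\text{number of epochs})\times(\text{leverage score of the record's gradient}).$$

The leading constant is optimal, and the guarantee persists long after SGD has contracted its initialization away. If the spanning condition is supplied by public records, the guarantee is ordinary worst-case differential privacy. Near a strongly convex minimum we determine the limiting privacy curve exactly. Both sources of randomness are needed: revealing either one can destroy privacy completely.

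## 1. Introduction

Private learning is usually done with the iteration

$$\theta_{t+1}=\theta_t-\eta\Big(\sum_j b_{t,j}\nabla f_j(\theta_t)+Z_t\Big),\qquad b_{t,j}\sim\mathrm{Ber}(\gamma),\quad Z_t\sim\mathcal N(0,\sigma^2I).\tag{1}$$

The standard analysis gives the two kinds of randomness different jobs. The noise $Z_t$ makes a step private, and the coins $b_{t,j}$ amplify that privacy (Abadi et al., 2016). Zhu & Wang (2019) computed the resulting Rényi differential privacy (RDP) exactly at integer orders, and gave a nearly tight formula for every base mechanism.

Their proof views the output as a mixture over minibatches and compares the components one at a time. This discards the randomness in the coins of all records but one, although that randomness is a large part of the noise in SGD. How much privacy does it provide when $\sigma=0$?

There are good reasons to expect none. A minibatch gradient takes finitely many values and typically identifies its minibatch. A random initialization gives the output a density, but near a minimum SGD contracts its contribution exponentially fast. The law of the final iterate is then a finite mixture of exponentially narrow spikes. Diffusion approximations do not settle the matter, because two laws can be weakly close and still be perfectly distinguishable.

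We show that, in the right regime, the spikes add up to a density that is multiplicatively close to a smooth one, outside a set of small probability. Our contributions are as follows.

1. We prove a non-asymptotic privacy guarantee for the final iterate of (1) with $\sigma=0$, without convexity (Theorem 5). With suitable public records in the training pool it holds for all neighboring data sets up to a given size (Corollary 6).

2. We derive it from an equivalence theorem. The final iterate is $(\epsilon_0,\delta)$-indistinguishable from the output of a chain that adds Gaussian noise at every step (Theorem 7). The error $\epsilon_0$ is linear in the training time up to logarithms, and polylogarithmic in $1/\delta$.

3. Near a strongly convex minimum we find the exact limiting privacy curve (Theorem 9). It has a transition at step size $\eta\asymp1/n^2$, where $n$ is the number of records. We also show that neither the initialization nor the subsampling suffices alone (Proposition 10).

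## 2. Background and Problem Setup

**Differential privacy.** We use the following notation both for privacy and for approximation.

**Definition 1** (Indistinguishability). *We write $P\approx_{\epsilon,\delta}Q$ if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all measurable $E$. For random variables the notation refers to their laws.*

An algorithm is $(\epsilon,\delta)$-DP if this relation holds between its outputs on every two data sets that differ by adding one record. The relation for one given pair is a *per-instance* guarantee (Wang, 2019). The inequalities extend from events to $[0,1]$-valued functions. They are preserved by post-processing and mixing, and they can be chained.

**Rényi and Gaussian accounting.** Let $\Phi$ be the standard normal distribution function. The privacy curve of the pair $\mathcal N(0,1),\mathcal N(\mu,1)$ is

$$\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$

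**Lemma 2** (Adaptive composition; Mironov, 2017; Dong et al., 2022). *Let two Markov chains have the same initial law. Suppose that from every state their $t$-th transitions are either identical, or Gaussian with a common covariance and with means at Mahalanobis distance at most $\mu_t$. Put $\mu^2=\sum_t\mu_t^2$. Then the trajectories are $(\epsilon,\delta_\mu(\epsilon))$-indistinguishable for every $\epsilon\ge0$, and their Rényi divergence of order $\alpha>1$ is at most $\alpha\mu^2/2$.*

**The algorithm.** The two data sets are $X=\{1,\dots,n\}$ and $X'=X\cup\{0\}$. Record $j$ supplies a measurable vector field $g_j:\mathbb R^d\to\mathbb R^d$, usually $\nabla f_j$.

**Definition 3** ($\mathsf{PlainSGD}$). *Draw $\theta_0\sim\mathcal N(\bar\theta,s_0^2I)$. For $t=0,\dots,T-1$, draw independent coins $b_{t,j}\sim\mathrm{Ber}(\gamma)$ and set*

$$\theta_{t+1}=\theta_t-\eta\sum_jb_{t,j}\,g_j(\theta_t).$$

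*Release $\theta_T$ only.*

We write $\theta_t'$ for the iterates on $X'$. The parameters $\bar\theta,s_0,\eta,\gamma,T$ are public and are the same for both data sets.

**Subsampled RDP and hidden iterates.** The bounds of Zhu & Wang (2019) were complemented by Mironov et al. (2019) and sharpened by Steinke (2022). Thudi et al. (2024) give per-instance versions. Releasing only the last iterate can give better bounds (Feldman et al., 2018; Altschuler & Talwar, 2022; Ye & Shokri, 2022; Bok et al., 2024). All of these require a private base step or injected noise, as does the analysis of Langevin sampling by Wang et al. (2015). For $\mathsf{PlainSGD}$, amplification gives only $\delta=1-(1-\gamma)^T$, the probability that the record is ever used.

**Privacy from inherent randomness.** Li et al. (2012) showed that subsampling followed by a form of $k$-anonymization is private. The closest work to our question is that of Hyland & Tople (2019). They ask whether SGD is intrinsically private and study this empirically by treating it as a Gaussian mechanism. Dörmann et al. (2021) point out that accountants ignore minibatch noise.

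Leemann et al. (2023) and Azize & Basu (2025) identify a Mahalanobis norm as the measure of membership leakage. They use central limit approximations, and they assume that the other records are random and unknown to the adversary. To our knowledge, no earlier result proves a nontrivial guarantee for converged, noiseless SGD against an adversary who knows the other records.

Our comparison chain is a variant of the diffusion model of SGD (Mandt et al., 2017; Li et al., 2019). The known density-level limit theorems of Konakov & Mammen (2000) and Bally & Rey (2016) assume innovations with an absolutely continuous part, which minibatch gradients lack. Our proof combines Lindeberg replacement with an approximate form of Markov intertwining (Rogers & Pitman, 1981). The idea that discrete increments carry smoothness from one scale to the next also appears in the study of self-similar measures (Kittle, 2021).

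**Symbols and notation.** The expected batch size is $m=\gamma n$. The learning rate on the mean gradient is $h=\eta m$, the training time is $\tau=hT$, and the number of epochs is $\gamma T$. Throughout we assume

$$\gamma\le\tfrac12,\qquad m\ge1,\qquad h\le1,\qquad s_0^2\ge\eta .$$

Averages are always taken over $X$:

$$\bar g=\frac1n\sum_{j=1}^ng_j,\qquad J=D\bar g,\qquad \Gamma=\frac1n\sum_{j=1}^ng_jg_j^\top .$$

We fix $\delta\in(0,1)$ and put $L=2\log\frac{2nT}{h\delta}$ and $\varrho=3\sqrt{\eta L}$. Vector norms are Euclidean, and other unmarked norms are operator norms. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

**Definition 4** (Regular point). *For $\lambda>0$, a point $x$ is $\lambda$-regular if $\Gamma(x)\succeq\lambda I$ and, on the closed ball of radius $\varrho$ around $x$, each of $g_0,\dots,g_n$ is $C^2$ with $\|g_j\|,\|Dg_j\|,\|D^2g_j\|\le1$.*

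Since $\operatorname{tr}\Gamma(x)\le1$, regularity implies $d\le1/\lambda$. The dimension enters our bounds only through $\lambda$.

## 3. Main results

For a slack parameter $\kappa\in(0,\frac12]$ and a sufficiently large absolute constant $C_0$, define

$$\epsilon_0=C_0\,\tau\left(\frac{L^3\sqrt h}{(\kappa\lambda)^{3/2}}+\frac{L^2}{\kappa\lambda n}\right).\tag{2}$$

**Theorem 5** (Privacy without noise). *Let $\mathcal K_0,\dots,\mathcal K_{T-1}$ be Borel sets of $\lambda$-regular points. Suppose that $\epsilon_0\le1$ and that, on both data sets,*

$$\sum_{t<T}\Pr\big[\operatorname{dist}(\theta_t,\mathcal K_t^c)\le\varrho\big]\le\delta.\tag{3}$$

*Put*

$$\ell_t=\sup_{x\in\mathcal K_t}\ g_0(x)^\top\Big(\sum_{j=1}^ng_j(x)g_j(x)^\top\Big)^{-1}g_0(x),\qquad \mu^2=\frac{\gamma\sum_{t<T}\ell_t}{(1-\kappa)(1-\gamma)}.$$

*Then for every $\epsilon\ge0$, the outputs $\theta_T$ and $\theta_T'$ are*

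$$\big(\epsilon+2\epsilon_0,\ \ e^{\epsilon_0}\delta_\mu(\epsilon)+Ce^\epsilon\delta\big)\text{-indistinguishable.}$$

If every point is regular, take $\mathcal K_t=\mathbb R^d$, and (3) is vacuous. In general the sets $\mathcal K_t$ restrict the assumptions to the region that SGD visits.

The number $\ell_t$ is a leverage score. At any regular point the scores of the $n$ records of $X$ sum to $d$. A record that resembles them therefore has $\mu^2\approx\text{epochs}\cdot d/n$.

For an arbitrary record, $\ell_t\le1/(\lambda n)$, so $\mu^2\le4\tau/(\lambda\eta n^2)$. For example, let $\lambda\asymp1/d$, let $m$ and $\kappa$ be constant, and let $\tau$ be polylogarithmic. The step size $\eta\asymp\tau d/n^2$ then gives $\mu\le1$ and $\epsilon_0=\tilde O(d^2/n)$.

The spanning condition need not involve any private record.

**Corollary 6** (Worst-case DP). *Suppose that every possible record satisfies the three norm bounds of Definition 4 on all of $\mathbb R^d$. Suppose the training pool always contains a fixed set of at least $1/\gamma$ public records with $\sum_{\rm public}g_jg_j^\top\succeq\Lambda I$ everywhere. Evaluate (2) at $n=N$ and $\lambda=\Lambda/N$, and assume $\eta\gamma N\le1$ and $\epsilon_0\le1$. Then on pools of at most $N$ records, $\mathsf{PlainSGD}$ is differentially private with the parameters of Theorem 5 and*

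$$\mu^2=\frac{\gamma T}{(1-\kappa)(1-\gamma)\Lambda}.$$

*Proof.* For a pool of size $n$, every point is $(\Lambda/n)$-regular and $\ell_t\le1/\Lambda$. The number $L$ does not depend on $n$, and (2) with $\lambda=\Lambda/n$ increases with $n$. Apply Theorem 5 to each neighboring pair. □

To prove Theorem 5, we represent the iterate as $x_t+sW$, where $W$ is an independent standard Gaussian vector and

$$s^2=\kappa\eta\lambda/4.$$

The initialization provides such a representation at time $0$. The mean gradient step can shrink the Gaussian part, but by at most $2hs^2$ in variance. The minibatch contributes covariance $h\eta(1-\gamma)\Gamma$, and a fraction $\kappa$ of it is enough to repair the loss. The remaining covariance is

$$S(x)=h\eta(1-\gamma)\Gamma(x)-hs^2\big(J(x)+J(x)^\top\big)\ \succeq\ (1-\kappa)\,h\eta(1-\gamma)\Gamma(x),\tag{4}$$

where the inequality holds at regular points. This part is available for privacy. The Gaussian part is never released, so it can be restored and reused at every step.

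Formally, put $\iota=0$ on $X$ and $\iota=1$ on $X'$. The *comparison chain* starts at $x_0\sim\mathcal N(\bar\theta,(s_0^2-s^2)I)$. From $x_t=x\in\mathcal K_t$ it moves to

$$x_{t+1}\sim\mathcal N\Big(x-h\bar g(x)-\iota\tfrac hn\,g_0(x),\ S(x)\Big).\tag{5}$$

From $x_t\notin\mathcal K_t$ it moves to an absorbing state $\dagger$. We set $\dagger+sW=\dagger$.

**Theorem 7** (Gaussian equivalence). *Let the $\mathcal K_t$ be Borel sets of $\lambda$-regular points, and let $\epsilon_0\le1$. On either data set, with $k=\Pr[x_T=\dagger]$,*

$$\theta_T\approx_{\epsilon_0,\ C(\delta+k)}x_T+sW.$$

*If (3) holds, then $k\le C\delta$.*

The proof is in Appendix A.

*Proof of Theorem 5.* The two comparison chains have the same covariance at every state. Since $h/n=\eta\gamma$ and $h\eta\Gamma=\eta^2\gamma\sum_{j=1}^n g_jg_j^\top$, inequality (4) bounds the squared Mahalanobis distance between their $t$-th transitions by $\gamma\ell_t/((1-\kappa)(1-\gamma))$. Lemma 2 and post-processing give $x_T+sW\approx_{\epsilon,\delta_\mu(\epsilon)}x_T'+sW$. Using Theorem 7 on both data sets, for every event $E$,

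$$\Pr[\theta_T\in E]\le e^{\epsilon_0}\Big(e^\epsilon\big(e^{\epsilon_0}\Pr[\theta_T'\in E]+C\delta\big)+\delta_\mu(\epsilon)\Big)+C\delta .$$

The other direction is the same. □

**Remark 8** (The leading constant is optimal). Take linear losses, so that the $g_j$ are constant, and take $s_0^2=\eta$. Then $x_T+sW$ is Gaussian with covariance $\eta(I+\tau(1-\gamma)\Gamma)$, and adding record $0$ shifts its mean by $-\tau g_0/n$. The squared Mahalanobis distance is at least

$$\Big(1+\frac2{\tau\lambda}\Big)^{-1}\frac{\gamma\sum_t\ell_t}{1-\gamma}.$$

By Theorem 7, the parameter $\mu$ of Theorem 5 is attained asymptotically when $\tau\lambda\to\infty$ and $\kappa,\epsilon_0,\delta\to0$.

With curvature, early steps are forgotten, and the privacy parameter stops growing with $T$. We can find its value exactly.

**Theorem 9** (Exact privacy near a minimum). *Let $g_j=\nabla f_j$ and $\bar g(\theta_*)=0$. Suppose that every point of the closed ball of radius $r\le1$ around $\theta_*$ is $\lambda$-regular and satisfies $J\succeq\beta I$, where $\beta>0$. Put $H=J(\theta_*)$, and define $v$ and $V$ by*

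$$v=\tfrac1nH^{-1}g_0(\theta_*),\qquad HV+VH=\eta(1-\gamma)\Gamma(\theta_*).$$

*There is a constant $K=K(\lambda,\beta,r)$ with the following property. If $\|\bar\theta-\theta_*\|\le r/8$, $\ s_0\le1/(KL)$, $\ \tau\ge KL$ and*

$$\epsilon_*:=K\tau L^3\Big(\sqrt h+\frac1{n^2\sqrt\eta}\Big)\le1,$$

*then*

$$\theta_T\approx_{\epsilon_*,K\delta}\mathcal N(\theta_*,V),\qquad\theta_T'\approx_{\epsilon_*,K\delta}\mathcal N(\theta_*-v,V).$$

The proof is in Appendix B. The conclusion bounds the privacy loss from both sides. For fixed $\lambda,\beta,r$, as $\epsilon_*,\delta\to0$, the optimal privacy curve of the pair differs by $o(1)$ at each fixed $\epsilon$ from $\delta_{\mu_*}(\epsilon)$, where

$$\mu_*^2=v^\top V^{-1}v\asymp\frac{\|g_0(\theta_*)\|^2}{\eta n^2}.$$

Within the range of the theorem, a record whose gradient has constant norm is thus asymptotically hidden if $\eta n^2\to\infty$, and asymptotically exposed if $\eta n^2\to0$.

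Finally, the protection comes from the two sources of randomness jointly.

**Proposition 10** (Both secrets are needed). *Let $d=1$, let $n$ be even, and let $g_j(\theta)=\theta-z_j$. Half of $z_1,\dots,z_n$ equal $1/8$ and half equal $-1/8$. Take*

$$\gamma=1/n,\quad\eta=n^{-3/2},\quad T=\lceil n^{3/2}\log^2n\rceil,\quad\bar\theta=0,\quad s_0=\log^{-2}n.$$

*For almost every $z_0\in[\frac14,\frac12]$, as $n\to\infty$, the total variation distance between the releases on $X$ and $X'$ tends to*

*(a) $0$, if only the final iterate is released;*

*(b) $1$, if the initial point is also released;*

*(c) $1$, if the coins of records $1,\dots,n$ are also released, while the initial point stays secret.*

The proof is in Appendix C.

## 4. Examples and Discussion

**Logistic regression with pseudo-counts.** The logistic loss with features of norm at most one satisfies the three norm bounds everywhere. Add to the pool $k$ copies of each coordinate vector with label $0$, and $k$ copies with label $1$. Since $p^2+(1-p)^2\ge\frac12$ for every predicted probability $p$, Corollary 6 applies with $\Lambda=k/2$.

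For fixed $d$, take $k=\lceil N^{0.9}\rceil$, $\gamma=1/(2dk)$, $\eta=N^{-3/2}$, and a training time $\eta\gamma NT$ that is polylogarithmic in $N$. For any inverse-polynomial $\delta$ we get $\mu^2=\tilde O(N^{-0.4})$ and $\epsilon_0=\tilde O(N^{-0.55})$. Ordinary SGD is then $(o(1),\delta)$-DP in the worst-case sense, with $o(N)$ pseudo-counts.

**Accuracy.** Under the limit law in Theorem 9, the quadratic approximation to the excess empirical risk has mean $\frac12\operatorname{tr}(HV)\le\eta(1-\gamma)/4$. Also $V\succeq\frac12\eta(1-\gamma)\lambda H^{-1}$, so $\mu_*^2\le2/((1-\gamma)\eta\lambda\beta n^2)$.

Choosing $\eta$ to make this bound equal to a target $\mu^2$ gives a mean of at most $1/(2\lambda\beta n^2\mu^2)$. For $\lambda\asymp1/d$, this has the order of the optimal rate for strongly convex private risk minimization (Bassily et al., 2014), up to logarithms. Here it is obtained by tuning the learning rate.

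**Limitations.** The spanning condition forces $d\le n$, so overparameterized models are not covered. We require a small step size, a single released iterate and exact real arithmetic. We have not optimized the constants, and we do not claim that the dependence of (2) on $\lambda$ is optimal.

For fixed $\lambda$ and $\kappa$, the admissible training time is $\min\{h^{-1/2},n\}$ up to logarithms. This far exceeds the logarithmic time needed to converge in Theorem 9, but it is finite. An equivalence uniform in $T$ would show that the stationary law is not singular. For quadratic losses in one dimension that law is self-similar, and such questions are notoriously hard (see Kittle, 2021).

## 5. Conclusion

Poisson subsampling can create privacy as well as amplify it. Once a Gaussian initialization has smoothed the iterate, the minibatches keep it smooth, and almost all of their variance protects the individual records. The resulting guarantee is governed by leverage scores, has an optimal leading constant, and can be replaced by an exact limiting curve near a strongly convex minimum. Open problems include reducing the sufficient sample size from about $d^2$ to about $d$, and treating degenerate gradient covariances, momentum and shuffled batches.

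## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. *CCS*, 2016.

Altschuler, J. and Talwar, K. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

Azize, A. and Basu, D. Some targets are harder to identify than others: Quantifying the target-dependent membership leakage. *AISTATS*, 2025.

Bally, V. and Rey, C. Approximation of Markov semigroups in total variation distance. *Electronic Journal of Probability*, 2016.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

Bok, J., Su, W., and Altschuler, J. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.

Dong, J., Roth, A., and Su, W. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

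Dörmann, F., Frisk, O., Andersen, L. N., and Pedersen, C. F. Not all noise is accounted equally: How differentially private learning benefits from large sampling rates. arXiv:2110.06255, 2021.

Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. *FOCS*, 2018.

Huang, D., Niles-Weed, J., Tropp, J., and Ward, R. Matrix concentration for products. *Foundations of Computational Mathematics*, 2022.

Hyland, S. and Tople, S. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919, 2019.

Kittle, S. Absolutely continuous self-similar measures with exponential separation. arXiv preprint, 2021.

Konakov, V. and Mammen, E. Local limit theorems for transition densities of Markov chains converging to diffusions. *Probability Theory and Related Fields*, 2000.

Leemann, T., Pawelczyk, M., and Kasneci, G. Gaussian membership inference privacy. *NeurIPS*, 2023.

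Li, N., Qardaji, W., and Su, D. On sampling, anonymization, and differential privacy or, k-anonymization meets differential privacy. *ASIACCS*, 2012.

Li, Q., Tai, C., and E, W. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 2019.

Mandt, S., Hoffman, M., and Blei, D. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.

Mironov, I. Rényi differential privacy. *CSF*, 2017.

Mironov, I., Talwar, K., and Zhang, L. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

Rogers, L. C. G. and Pitman, J. Markov functions. *Annals of Probability*, 1981.

Steinke, T. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597, 2022.

Thudi, A., Jia, H., Meehan, C., Shumailov, I., and Papernot, N. Gradients look alike: Sensitivity is often overestimated in DP-SGD. *USENIX Security*, 2024.

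Wang, Y.-X. Per-instance differential privacy. *Journal of Privacy and Confidentiality*, 2019.

Wang, Y.-X., Fienberg, S., and Smola, A. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

Ye, J. and Shokri, R. Differentially private learning needs hidden state (or much faster convergence). *NeurIPS*, 2022.

Zhu, Y. and Wang, Y.-X. Poisson subsampled Rényi differential privacy. *ICML*, 2019.

## A. Proof of Theorem 7

Put

$$u=L\sqrt{\frac h{\kappa\lambda}},\qquad R=3\sqrt{L/\lambda},\qquad a=\eta/s .$$

Then $\epsilon_0=C_0T(u^3+u^2/n)$. Since $\epsilon_0\le1$, the choice of $C_0$ makes $u$ smaller than any prescribed absolute constant. The definitions give $L\ge1$ and

$$d\le R^2,\qquad a\le a\sqrt m=\frac{2u}L,\qquad hLR^2\le9u^2,\qquad 2sR\le\varrho\le3u,\qquad e^{-L}\le\eta\le h\le u^2.\tag{6}$$

Also $\sqrt d+\sqrt{2L}\le R$, so Gaussian concentration gives $\Pr[\|W\|>R]\le e^{-L}$.

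We use Bernstein's inequality in Euclidean space (Pinelis, 1994). If independent centered vectors have norm at most $a$ and total second moment at most $\nu$, then their sum has norm at least $t$ with probability at most $2\exp(-t^2/(2\nu+2at/3))$.

### A.1. One step

**Lemma 11.** *Let $x$ be $\lambda$-regular. On either data set, let $\theta^+$ be the result of one SGD step from $x+sW$. Then*

$$\theta^+\approx_{\epsilon_1,\delta_1}\mathcal N\Big(x-h\bar g(x)-\iota\tfrac hng_0(x),\ S(x)+s^2I\Big),$$

*where $\epsilon_1=C(u^3+u^2/n)$ and $\delta_1=Cne^{-L}$.*

*Proof.* Sums over $j$ range over the data set in use. Subtract the displayed mean from $\theta^+$ and divide by $s$. The result is

$$Y=\xi+(I-A)W+\Psi(W),$$

where

$$\xi=-a\sum_j(b_j-\gamma)g_j(x),\qquad A=\eta\sum_jb_jDg_j(x),$$

$$\Psi(w)=-a\sum_jb_j\big[g_j(x+sw)-g_j(x)-sDg_j(x)w\big].$$

We must compare $Y$ with $\mathcal N(0,I+B)$, where $B=S(x)/s^2$.

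By Bernstein's inequality and (6), there is an absolute constant $C_1$ such that the event

$$\mathcal B=\Big\{\sum_jb_j\le C_1mL,\ \ \|\xi\|\le C_1u\Big\}$$

has probability at least $1-e^{-3L}$. On $\mathcal B$ we have $\|A\|\le C_1hL$, and hence $\|A\|R^2\le Cu^2$.

*Step 1: removing the nonlinear term.* Fix coins in $\mathcal B$. Write $Y=\xi+(I-A)F(W)$, where $F(w)=w+(I-A)^{-1}\Psi(w)$. Then $F(0)=0$. On the ball $\|w\|\le2R$, the bound on second derivatives gives

$$\|DF(w)-I\|\le\omega:=ChL\,sR,\qquad\text{and}\qquad\omega R^2\le Cu^3\ \text{ by (6).}$$

In particular $\omega\le\frac12$. So $F$ is injective on this ball, and by the contraction mapping theorem its image contains the ball of radius $R$.

Let $\varphi$ be the standard Gaussian density. The law of $F(W)$, restricted to $\|W\|\le2R$, has at $F(w)$ the density

$$\frac{\varphi(w)}{\det DF(w)}=\varphi(F(w))\,e^{O(\omega R^2+\omega d)}=\varphi(F(w))\,e^{O(u^3)}.$$

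Thus $F(W)\approx_{Cu^3,\,e^{-L}}W$. Averaging over the coins gives

$$Y\approx_{Cu^3,\ 2e^{-L}}Y_{\rm lin}:=\xi+(I-A)W.\tag{7}$$

*Step 2: typical outputs.* Let

$$\mathcal Y=\big\{y:\ \|y\|\le2R,\ \ |\langle y,g_j(x)\rangle|\le3\sqrt L\ \text{ for }j=0,\dots,n\big\}.$$

A Gaussian with mean of norm at most $1$ and covariance at most $2I$ puts mass at most $(2n+3)e^{-L}$ outside $\mathcal Y$. This applies to $Y_{\rm lin}$ given any coins in $\mathcal B$. It also applies to $\mathcal N(0,I+B)$, because

$$B=a^2m(1-\gamma)\Gamma(x)-h\big(J(x)+J(x)^\top\big)\tag{8}$$

has norm $O(u^2)$. It remains to compare densities at a fixed $y\in\mathcal Y$.

*Step 3: the density of the mixture.* For coins $b\in\mathcal B$, let $\rho_b(y)\varphi(y)$ be the conditional density of $Y_{\rm lin}$. Put $w=(I-A)^{-1}(y-\xi)$. Then

$$\log\rho_b(y)=\tfrac12(\|y\|^2-\|w\|^2)-\log\det(I-A).$$

We have $w=y-\xi+Ay+O(\|A\|\|\xi\|+\|A\|^2R)$ and $\log\det(I-A)=-\operatorname{tr}A+O(d\|A\|^2)$. Define

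$$\zeta=\langle y,\xi\rangle,\qquad Z=-\tfrac12\|\xi\|^2-(y^\top Ay-\operatorname{tr}A).$$

On $\mathcal B$ we then have $|Z|\le Cu^2$ and

$$\log\rho_b(y)=\zeta+Z+O\big(\|A\|R\|\xi\|+\|A\|^2R^2\big)=\zeta+Z+O(u^3).$$

Exponentiating,

$$\rho_b(y)=1+\zeta+\tfrac12\zeta^2+Z+O\big((|\zeta|^3+u^2|\zeta|+u^3)e^{|\zeta|}\big).\tag{9}$$

Under the unconditioned law of the coins, $\zeta$ is a sum of independent centered terms. Because $y\in\mathcal Y$, each term is at most $6u$ in absolute value, and the total variance is at most $72u^2$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $\mathbb E e^{\pm\zeta/(6u)}\le e^2$. So the remainder in (9) has expectation $O(u^3)$.

The polynomial $1+\zeta+\zeta^2/2+Z$ has $L^2$ norm $O(1)$. This follows from the bound just proved for $\zeta$, Bernstein's inequality for $\xi$, and $|y^\top Ay-\operatorname{tr}A|\le5R^2\eta\sum_jb_j$. By Cauchy–Schwarz, its integral over $\mathcal B^c$ is $O(e^{-3L/2})=O(u^3)$. Therefore

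$$\mathbb E[\mathbf 1_{\mathcal B}\,\rho_b(y)]=1+\tfrac12\big(y^\top B'y-\operatorname{tr}B'\big)+O(u^3),\qquad B'=\operatorname{Cov}(\xi)-\mathbb E[A+A^\top].$$

On $X$, the matrix $B'$ is exactly $B$, by (8). On $X'$, record $0$ changes the bracket by $O(a^2\gamma L+\eta\gamma R^2)=O(u^2/n)$. In both cases

$$\mathbb E[\mathbf 1_{\mathcal B}\,\rho_b(y)]=1+\tfrac12\big(y^\top By-\operatorname{tr}B\big)+O(u^3+u^2/n).\tag{10}$$

*Step 4: the density of the Gaussian.* For $y\in\mathcal Y$ we have

$$\|\Gamma(x)y\|\le3\sqrt L,\qquad y^\top\Gamma(x)y\le9L,\qquad\|\Gamma(x)\|_F\le\operatorname{tr}\Gamma(x)\le1.$$

By (6) and (8), each of $\|By\|$, $\|B\|_F$, $|y^\top By|$ and $|\operatorname{tr}B|$ is $O(u^2)$. The density of $\mathcal N(0,I+B)$ divided by $\varphi$ is thus

$$\exp\Big(\tfrac12(y^\top By-\operatorname{tr}B)+O(\|By\|^2+\|B\|_F^2)\Big)=1+\tfrac12(y^\top By-\operatorname{tr}B)+O(u^4).\tag{11}$$

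Both (10) and (11) are $1+O(u^2)$, so their ratio on $\mathcal Y$ is $e^{O(u^3+u^2/n)}$. With Step 2 and the bound on $\Pr[\mathcal B^c]$, this gives

$$Y_{\rm lin}\approx_{C(u^3+u^2/n),\ Cne^{-L}}\mathcal N(0,I+B).$$

Chaining with (7) proves the lemma. □

### A.2. Many steps

Choose $C_0$ so that $T\epsilon_1\le\epsilon_0$. The definition of $L$ gives $T^2\delta_1\le C\delta$.

Let $P_t$ be the law of $\theta_t$. Let $Q_t$ be the law of $x_t+sW$ restricted to $\mathbb R^d$, so that $Q_0=P_0$. Put $k_t=\Pr[x_t\in\mathbb R^d\setminus\mathcal K_t]$, so that $k=\sum_{t<T}k_t$.

For measurable $f:\mathbb R^d\to[0,1]$, let $\mathsf Pf(\theta)$ be the expectation of $f$ after one SGD step from $\theta$. Integrating Lemma 11 over $x_t\in\mathcal K_t$ gives

$$Q_{t+1}f\le e^{\epsilon_1}Q_t(\mathsf Pf)+\delta_1,\qquad Q_t(\mathsf Pf)\le e^{\epsilon_1}Q_{t+1}f+\delta_1+k_t .$$

The function $\mathsf Pf$ also takes values in $[0,1]$, and $P_t(\mathsf Pf)=P_{t+1}f$. By induction, for all such $f$,

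$$Q_tf\le e^{t\epsilon_1}(P_tf+t\delta_1),\qquad P_tf\le e^{t\epsilon_1}\Big(Q_tf+t\delta_1+\sum_{i<t}k_i\Big).\tag{12}$$

Taking $t=T$, and allowing for the mass $k$ at $\dagger$, proves the first claim.

For the second claim, let $f$ be the indicator of $\{\operatorname{dist}(\cdot,\mathcal K_t^c)\le\varrho\}$. Then $Q_tf\ge k_t\Pr[s\|W\|\le\varrho]\ge k_t/2$. Summing the first inequality of (12) over $t$ and using (3) gives $k\le2e(\delta+T^2\delta_1)\le C\delta$. □

## B. Proof of Theorem 9

Take $\kappa=\frac12$, and let every $\mathcal K_t$ be the ball in the statement. The letter $K'$ denotes constants that depend only on $\lambda,\beta,r$ and may change from line to line. They may depend on $d$, since $d\le1/\lambda$. We choose $K$ large compared with all of them.

Put $r_*=\sqrt\eta+1/n$. Since $1/n\le\sqrt\eta+1/(n^2\sqrt\eta)$, the hypotheses give $\epsilon_0\le\epsilon_*/2$. They also make $h$ and $Lr_*$ as small as we need.

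**A linear chain.** The solution of the equation for $V$ is

$$V=\eta(1-\gamma)\int_0^\infty e^{-tH}\Gamma(\theta_*)e^{-tH}\,dt,$$

so $(\eta\lambda/4)I\preceq V\preceq(\eta/(2\beta))I$. Hence $U=V-s^2I$ is positive definite. Define

$$S_*=U-(I-hH)U(I-hH)=S(\theta_*)-h^2HUH .$$

For $x$ in the ball, both $S(x)$ and $S_*$ are at least $(h\eta\lambda/8)I$, and $\|S(x)-S_*\|\le K'h\eta(\|x-\theta_*\|+h)$. On matrices that are at least $cI$, the square root is Lipschitz with constant $1/(2\sqrt c)$. Hence

$$\|S(x)^{1/2}-S_*^{1/2}\|\le K'\sqrt{h\eta}\,(\|x-\theta_*\|+h).\tag{13}$$

With independent standard Gaussian vectors $G_t$, let

$$y_{t+1}=y_t-hH(y_t-\theta_*)-\iota\tfrac hng_0(\theta_*)+S_*^{1/2}G_t,$$

started in its stationary law $\mathcal N(\theta_*-\iota v,U)$. Then $y_T+sW\sim\mathcal N(\theta_*-\iota v,V)$.

Define $\tilde x_t$ by starting at $x_0$ and using the same $G_t$. Inside the ball it follows (5), and outside the ball it follows the update rule of $y_t$. It agrees with the comparison chain until that chain is absorbed.

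**A moment recursion.** Write $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. If $q\ge2$ and $\mathbb E[D\mid M]=0$, then

$$\|M+D\|_q^2\le\|M\|_q^2+(q-1)\|D\|_q^2.$$

This is the uniform smoothness inequality for subquadratic averages (Huang et al., 2022), applied to $d\times1$ matrices.

Suppose that $Y_{t+1}=M_t+D_t$, with $\mathbb E[D_t\mid M_t]=0$ and

$$\|M_t\|_q\le(1-h\beta)\|Y_t\|_q+hA_1,\qquad\|D_t\|_q\le\sqrt h\,A_2.$$

Convexity of the square gives $\|Y_{t+1}\|_q^2\le(1-h\beta)\|Y_t\|_q^2+hA_1^2/\beta+qhA_2^2$. Therefore

$$\|Y_t\|_q\le e^{-\beta ht/2}\|Y_0\|_q+A_1/\beta+A_2\sqrt{q/\beta}.\tag{14}$$

**Localization.** In the ball, $\bar g(x)=H_x(x-\theta_*)$ for a symmetric matrix $H_x$ with $\beta I\preceq H_x\preceq I$. So (14) applies to $Y_t=\tilde x_t-\theta_*$ with $q=4L$, $A_1=1/n$ and $A_2=K'\sqrt{L\eta}$. The assumptions on $\bar\theta$ and $s_0$ give $\|Y_0\|_{4L}\le r/4$. Thus

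$$\|\tilde x_t-\theta_*\|_{4L}\le\tfrac r4e^{-\beta ht/2}+K'Lr_*\le\tfrac r2 .$$

By Markov's inequality the absorption probability satisfies $k\le T2^{-4L}\le\delta$. Theorem 7 now gives

$$\theta_T\approx_{\epsilon_*/2,\ C\delta}\tilde x_T+sW.\tag{15}$$

Since $\tau\ge KL$, we have $e^{-\beta ht/2}\le e^{-L}\le\eta$ for all $t\ge\lfloor T/2\rfloor$. For these $t$,

$$\|\tilde x_t-\theta_*\|_{4L}\le K'Lr_*.\tag{16}$$

**Coupling.** Let $\Delta_t=\tilde x_t-y_t$. Then $\Delta_{t+1}=(I-hH)\Delta_t+hE_t+D_t$, where $E_t$ is determined by $\tilde x_t$ and

$$\|E_t\|\le\tfrac12\|\tilde x_t-\theta_*\|^2+\tfrac1n\|\tilde x_t-\theta_*\|.$$

The noise term is $D_t=(S(\tilde x_t)^{1/2}-S_*^{1/2})G_t$ inside the ball and $D_t=0$ outside it.

Apply (14) from time $\lfloor T/2\rfloor$ with $q=2L$. The initial norm is at most $K'$. By (13) and (16) we may take $A_1=K'L^2r_*^2$ and $A_2=K'\sqrt{L\eta}\,(Lr_*+h)$. This gives

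$$\|\Delta_T\|_{2L}\le K'L^2\big(r_*^2+h\sqrt\eta\big).$$

By Markov's inequality, except with probability $e^{-L}$,

$$\frac{\|\Delta_T\|}s\le\chi:=K'L^2\Big(\sqrt h+\frac1{n^2\sqrt\eta}\Big).$$

Two Gaussians with covariance $s^2I$ whose means are at most $s\chi$ apart are $(\chi\sqrt{2L}+\chi^2/2,\ e^{-L})$-indistinguishable, by the Gaussian tail bound on their log-likelihood ratio. Conditioning on $(\tilde x_T,y_T)$, we obtain

$$\tilde x_T+sW\approx_{\epsilon_*/2,\ 2e^{-L}}y_T+sW .$$

Chaining with (15) proves the theorem on both data sets. □

## C. Proof of Proposition 10

**(a)** Apply Theorem 9 with $\theta_*=0$, $r=\frac14$, $\beta=1$, $\lambda=\frac1{64}$ and $\delta=1/n$. Here $L=O(\log n)$ and $\tau\sim\log^2n$, so its hypotheses hold for large $n$, and $\epsilon_*=\tilde O(n^{-3/4})$. We have $V=\eta(1-\gamma)/128$, so

$$\mu_*^2=\frac{128z_0^2}{(1-\gamma)\sqrt n}\to0.$$

**(b)** Given $\theta_0$, the output on $X$ lies in a finite set $\mathcal S(\theta_0)$. Fix a pattern of coins on $X'$ in which record $0$ is used. For large $n$ we have $\eta(n+1)<1$, so $\theta_T'$ is a strictly increasing affine function of $z_0$. It therefore lies in $\mathcal S(\theta_0)$ for only finitely many $z_0$.

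There are countably many pairs of an integer $n$ and a pattern. By Fubini's theorem, for almost every $z_0$ we have $\theta_T'\notin\mathcal S(\theta_0)$ almost surely on the event that record $0$ is used. That event has probability $1-(1-\gamma)^T\to1$.

**(c)** Run both algorithms with the same $\theta_0$ and the same coins for records $1,\dots,n$. Let $N_t=\sum_{j\ge1}b_{t,j}$. Then $\theta_T=c+\pi\theta_0$, where $c$ is determined by the released coins and

$$0\le\pi=\prod_t(1-\eta N_t)\le\exp\Big(-\eta\sum_tN_t\Big).$$

With probability tending to one, $\pi\le e^{-\tau/2}=o(\eta)$ and $|\theta_0|\le\frac18$. In that case $|\theta_T-c|=o(\eta)$. Also $|\theta_t|\le\frac18$ for all $t$, because each step takes a convex combination.

The difference $\Delta_t=\theta_t'-\theta_t$ satisfies $\Delta_0=0$ and

$$\Delta_{t+1}=(1-\eta N_t-\eta b_{t,0})\Delta_t+\eta b_{t,0}(z_0-\theta_t).$$

So it is nonnegative, and it is at least $\eta/8$ just after the last use of record $0$. After that it is multiplied by at least $1-\eta N'$, where $N'$ counts the later uses of other records.

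We have $\mathbb E N'\le m/\gamma=n$ and $\eta n\to0$. Hence $\Delta_T\ge\eta/16$ with probability tending to one. The test that asks whether the output is within $\eta/32$ of $c$ therefore distinguishes $X$ from $X'$ with vanishing error. □
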